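# SOLVABILITY OF THE LINEAR QUADRATIC MASTER EQUATION WITH VARIABLE MASS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Frehse and Yam [3] pose the Master equation of mean field games on densities of arbitrary mass, and solve it explicitly in the linear quadratic case. Their formula requires that a nonsymmetric Riccati equation, with the mass as a parameter, does not blow up. We show that no algorithm can check this requirement. For constant rational coefficients, convex costs, a fixed large dimension and any fixed horizon, it is undecidable whether the Master equation has a solution that generates equilibria from the nonnegative densities of every mass.

The same parameter governs games with $N$ players, where only probability measures appear. We construct a game with semidefinite state weights whose mean field limit is solvable on every horizon, and whose $N$-player version has open-loop Nash equilibria for all horizons and initial states if and only if $N$ is prime. Whether a given game has this property for every $N$ is undecidable. For the mean field game at mass one we do not prove undecidability. There, solvability on a fixed horizon is coNP-hard, and solvability on all horizons is equivalent to the continuous Skolem problem.

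**Résumé.** Pour des jeux à champ moyen linéaires quadratiques à coefficients rationnels constants, en dimension fixée assez grande et à horizon fixé, l'existence d'une solution de l'équation maîtresse engendrant des équilibres pour les densités positives de toute masse est indécidable. Nous construisons aussi un jeu dont la version à $N$ joueurs admet un équilibre en boucle ouverte, pour tout horizon et tout état initial, si et seulement si $N$ est premier.

## 1. INTRODUCTION

We use the linear quadratic model of [3, Section 5], in the case where the control acts directly on the velocity and the agents interact only through their costs. A star denotes transposition. The state $x\in\mathbb R^n$ of an agent follows
$$dx=(Ax+v)\,ds+\sigma\,dw+\beta\,db, \tag{1.1}$$
where $w$ and the common noise $b$ are independent Wiener processes. Given a process $y$, the agent chooses a square integrable adapted control $v$ to minimize
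$$\mathbb E\Big[\int_t^T\Big(\tfrac12|v|^2+\ell(x,y)\Big)ds+\ell_T(x(T),y(T))\Big]. \tag{1.2}$$
Here
$$\ell(x,y)=\tfrac12x^*Qx+\tfrac12(x-Sy)^*\bar Q(x-Sy),$$
and $\ell_T$ has the same form with $Q_T,\bar Q_T,S_T$.

A *game* is a list of constant rational matrices $A,Q,\bar Q,S,Q_T,\bar Q_T,S_T$ in which the four weights $Q,\bar Q,Q_T,\bar Q_T$ are symmetric and nonnegative. The constant matrix $\sigma$ and the number $\beta$ are arbitrary, and no result below depends on them.

As in [3], a density $m\in L^2(\mathbb R^n)$ need not be a probability density. When $\int(1+|\xi|)|m|\,d\xi<\infty$, we put
$$m_1=\int m(\xi)\,d\xi,\qquad y=\int\xi\,m(\xi)\,d\xi .$$
Call $m$ *admissible* if $m\ge0$, $m_1>0$ and $m$ has a finite second moment. For such $m$, let $x(t)$ have density $m/m_1$ and be independent of the noises. Let $\mathcal B^s$ be the filtration of $b$. An *equilibrium from $(m,t)$* is a continuous $\mathcal B^s$-adapted process $y$, with $\mathbb E\sup_s|y(s)|^2<\infty$, for which the optimal state satisfies
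$$y(s)=m_1\,\mathbb E[x(s)\mid\mathcal B^s]. \tag{1.3}$$

In the *$N$-player game*, player $i$ has a deterministic initial state, the dynamics (1.1) with a private noise $w^i$, and the cost (1.2) with
$$y^i=\frac1{N-1}\sum_{j\ne i}x^j. \tag{1.4}$$
We consider open-loop Nash equilibria: controls are processes adapted to all the noises, and those of the other players stay fixed when one player deviates. We say that $N\ge2$ is *good* for a game if such an equilibrium exists for every horizon and all initial states.

Propositions 2 and 4 of [3] give explicit solutions of the Master equation, for mean field type control and for mean field games respectively. The first formula is valid for every mass and horizon (Remark 2 below). The second may blow up, so one would like a necessary and sufficient condition on the matrices for its validity. We prove three results about this question.

* On a fixed horizon and in a fixed large dimension, solvability for all positive masses is undecidable, even with positive definite weights (Theorem 6).
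* At mass one, with the dimension part of the input, solvability on a fixed horizon is coNP-hard. Solvability on all horizons is equivalent to the continuous Skolem problem (Proposition 7).
* With semidefinite weights, the set of good $N$ can encode a Diophantine equation while the mean field game at mass one is solvable on every horizon (Theorem 8). This set can be the primes, and it is undecidable whether it contains every $N$ (Corollary 9).

Section 2 reduces each question to the zeros of one determinant. Section 3 shows that this determinant can be prescribed within a large algebra of functions. Section 4 explains how such functions can read a vector of integers from the horizon. Earlier work is discussed in Section 5.4.

## 2. REDUCTION TO A DETERMINANT

### 2.1. THE EXPLICIT SOLUTION

Write $U_m(\xi)$ and $U_{mm}(\xi,\eta)$ for the kernels of the first two directional derivatives of $U(x,m,t)$ in $m$. With $a=\sigma\sigma^*+\beta^2I$, the Master equation of [3] is
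$$\begin{aligned}
&-\partial_tU-\tfrac12\operatorname{tr}(aD_x^2U)-\tfrac{\beta^2}2\iint\operatorname{tr}(D_\xi D_\eta U_{mm})\,m(\xi)m(\eta)\,d\xi\,d\eta\\
&\quad-\int\Big[\tfrac12\operatorname{tr}(aD_\xi^2U_m)+\beta^2\operatorname{tr}(D_xD_\xi U_m)+D_\xi U_m\cdot\big(A\xi-DU(\xi,m,t)\big)\Big]m(\xi)\,d\xi\\
&\qquad=\ell(x,y)+DU\cdot Ax-\tfrac12|DU|^2,\qquad U(x,m,T)=\ell_T(x,y).
\end{aligned} \tag{2.1}$$
We call a solution *decoupling* if the feedback $-DU$ generates an equilibrium from every $t\in[0,T]$ and every admissible $m$. This is the purpose for which the equation is derived in [3, Section 4].

As computed in [3, Section 5.4], the function
$$U=\tfrac12x^*P(t)x+x^*\Sigma(t,m_1)y+\tfrac12y^*\Gamma(t,m_1)y+\gamma(t,m_1) \tag{2.2}$$
solves (2.1) when, with $\lambda=m_1$,
$$\begin{aligned}
&\dot P+PA+A^*P-P^2+Q+\bar Q=0, && P(T)=Q_T+\bar Q_T,\\
&\dot\Sigma+\Sigma(A-P)+(A^*-P)\Sigma-\lambda\Sigma^2-\bar QS=0, && \Sigma(T)=-\bar Q_TS_T,
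\end{aligned} \tag{2.3}$$
and $\Gamma,\gamma$ solve linear equations whose coefficients are built from $P$ and $\Sigma$. The matrix $P$ always exists, because the weights are nonnegative. Only $\Sigma$ can blow up. We say that the game is *solvable at mass $\lambda\in\mathbb R$ on $[0,T]$* if $\Sigma$ exists on this interval.

Put $\tau=T-t$, denote $\partial_\tau$ by a prime, and set
$$W=Q+\bar Q-\lambda\bar QS,\qquad G=Q_T+\bar Q_T-\lambda\bar Q_TS_T .$$
The matrix $\Pi=P+\lambda\Sigma$ satisfies
$$\Pi'=\Pi A+A^*\Pi-\Pi^2+W,\qquad \Pi|_{\tau=0}=G. \tag{2.4}$$
We associate with (2.4) the linear system
$$Y'=-AY+Z,\qquad Z'=WY+A^*Z,\qquad Y(0)=I,\quad Z(0)=G, \tag{2.5}$$
and the determinant $\Delta(\tau,\lambda)=\det Y(\tau,\lambda)$.

### 2.2. EXISTENCE OF EQUILIBRIA

**Proposition 1.**

(i) *The game is solvable at mass $\lambda$ on $[0,T]$ if and only if $\Delta(\cdot,\lambda)$ has no zero in $[0,T]$.*

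(ii) *Let $m$ be admissible. If the game is solvable at mass $m_1$ on $[0,T]$, then (2.2) generates an equilibrium from $(m,t)$. If $\Delta(T-t,m_1)=0$, there is no equilibrium from $(m,t)$ unless $\int\xi m\,d\xi$ lies in the range of $Y(T-t,m_1)$, which is a proper subspace.*

(iii) *The integer $N$ is good if and only if neither $\Delta(\cdot,1)$ nor $\Delta(\cdot,-\frac1{N-1})$ has a zero in $[0,\infty)$.*

*Proof.* (i) As long as $Y$ is invertible, $ZY^{-1}$ solves (2.4). Conversely, suppose $\Pi$ exists. The solution of $Y'=(\Pi-A)Y$, $Y(0)=I$, is invertible, and $(Y,\Pi Y)$ solves (2.5). For $\lambda\ne0$, $\Pi$ exists exactly when $\Sigma$ does. For $\lambda=0$, both always exist.

(ii) and (iii). For given $y$, problem (1.1)–(1.2) is strictly convex. By the stochastic maximum principle, $v$ is optimal if and only if $v=-p$, where
$$\begin{aligned}
-dp&=\big(A^*p+(Q+\bar Q)x-\bar QSy\big)ds-d\mathcal M,\\
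p(T)&=(Q_T+\bar Q_T)x(T)-\bar Q_TS_Ty(T),
\end{aligned} \tag{2.6}$$
with $\mathcal M$ a square integrable martingale.

Suppose an equilibrium from $(m,t)$ exists, and take expectations in (1.1) and (2.6). Since $\mathbb Ey=m_1\mathbb Ex$, the pair $(\mathbb Ex,\mathbb Ep)$ solves the differential equations (2.5) with $\lambda=m_1$, and $\mathbb Ep(T)=G\,\mathbb Ex(T)$. Hence
$$\mathbb Ex(t)=Y(T-t,m_1)\,\mathbb Ex(T),$$
which gives the second assertion of (ii).

For $N$ players, let $\bar x=\frac1N\sum_jx^j$. Then (1.4) reads
$$y^i=\bar x-\frac1{N-1}(x^i-\bar x). \tag{2.7}$$
The same argument therefore applies to $\bar x$ with $\lambda=1$, and to $x^1-x^2$ with $\lambda=-\frac1{N-1}$. The initial values of these two vectors are arbitrary. This proves necessity in (iii).

For existence in (ii), solve
$$dy=(A-\Pi)y\,ds+m_1\beta\,db,\qquad y(t)=\int\xi m\,d\xi,$$
and use the control $v=-p$ with $p=Px+\Sigma y$. Itô's formula and (2.3) give (2.6). The difference between the two sides of (1.3) solves the homogeneous linear equation with matrix $A-P$ and starts at zero, so it vanishes.

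For existence in (iii), let $\Pi_+$ and $\Pi_-$ solve (2.4) for $\lambda=1$ and $\lambda=-\frac1{N-1}$. Take $v^i=-p^i$ with $p^i=\Pi_+\bar x+\Pi_-(x^i-\bar x)$. Itô's formula, (2.4) and (2.7) give (2.6) for every player. ∎

Thus negative masses have a meaning: they govern the differences between finitely many players.

### 2.3. THE SYMMETRIC CASES

**Remark 2.** For mean field type control, the equations of [3, Section 5.2] show that $P+\lambda\Sigma$ solves (2.4) with
$$W=Q+(I-\lambda S)^*\bar Q(I-\lambda S),\qquad G=Q_T+(I-\lambda S_T)^*\bar Q_T(I-\lambda S_T).$$
These matrices are symmetric and nonnegative. The explicit solution therefore exists for every real mass and every horizon.

Consider next a game in which $\bar QS$ and $\bar Q_TS_T$ are symmetric. By Jacobi's theory [15], solvability on $[0,T]$ is equivalent to positive definiteness of
$$\int_0^T\big(|\dot x-Ax|^2+x^*Wx\big)ds+x(T)^*Gx(T)$$
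on paths with $x(0)=0$. This form is affine in $\lambda$, so the solvable masses form an interval containing $0$. The set of good $N$ is then empty or a half-line. The examples below depend on the loss of symmetry pointed out in [3, Remark 1].

## 3. GAMES WITH A PRESCRIBED DETERMINANT

### 3.1. A RANK ONE FORMULA

Suppose that, for some $\lambda$, a matrix $\Pi_0$ and vectors $u,g$ satisfy
$$\Pi_0A+A^*\Pi_0-\Pi_0^2+W=0,\qquad G=\Pi_0+ug^*. \tag{3.1}$$
Put $\tilde Z=Z-\Pi_0Y$. Then (2.5) becomes
$$\tilde Z'=(A^*-\Pi_0)\tilde Z,\qquad Y'=(\Pi_0-A)Y+\tilde Z,\qquad\tilde Z(0)=ug^*.$$
Variation of constants and the identity $\det(I+zg^*)=1+g^*z$ give
$$\Delta(\tau,\lambda)=e^{\tau\operatorname{tr}(\Pi_0-A)}\Big(1+\int_0^\tau g^*e^{s(A-\Pi_0)}e^{s(A^*-\Pi_0)}u\,ds\Big). \tag{3.2}$$

### 3.2. AN ALGEBRA OF FUNCTIONS

Let $\mathcal R$ be the set of functions
$$\rho(\tau,\mu)=g^*e^{\tau(M_0+\mu M_1)}u,$$
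with rational vectors and matrices of any size. Direct sums represent sums of such functions. Products are represented by Kronecker sums, since $e^X\otimes e^{X'}=e^{X\otimes I+I\otimes X'}$. Hence $\mathcal R$ is a $\mathbb Q$-algebra. Nilpotent $2\times2$ matrices show that it contains $\tau$ and $\mu\tau$. Since $\rho'=\rho_0+\mu\rho_1$ with $\rho_0,\rho_1\in\mathcal R$, it also contains $\tau\rho'$.

Let $\mathcal A$ be the set of entire functions $\phi(\tau,\lambda)$ such that $\tau^p\phi(\tau,\mu^2)\in\mathcal R$ for some integer $p\ge0$. By the preceding paragraph, $\mathcal A$ is a $\mathbb Q$-algebra that contains $\tau$ and $\lambda$ and is closed under $\partial_\tau$. It is also closed under rational dilations of $\tau$, and its elements are real on $\mathbb R^2$. We need two families of elements.

First, let $\omega^2=\alpha_0+\alpha_1\lambda$ with $\alpha_0,\alpha_1\in\mathbb Q$. Then
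$$\cos(\omega\tau)\in\mathcal A,\qquad \frac{\sin(\omega\tau)}{\omega}\in\mathcal A. \tag{3.3}$$
To see this, solve $z_1'=z_2$, $z_2'=-\alpha_0z_1-\alpha_1\mu z_3$, $z_3'=\mu z_2$ from $(0,1,0)$. We get $z_3=\mu z_1$, so $z_2$ and $z_1$ are the two functions in (3.3).

Second, let $l\ge1$ and $q\ge4l$ be integers, and let $z\in\mathbb Q+i\mathbb Q$. Then the real and imaginary parts of
$$E_l(z)=\sum_{r\ge0}\frac{(z\tau)^{qr}\lambda^{2lr}}{(qr)!}, \tag{3.4}$$
taken coefficientwise, belong to $\mathcal A$. Indeed, choose $\delta_j\in\{0,1\}$, $j\in\mathbb Z/q\mathbb Z$, with sum $4l$. At $\lambda=\mu^2$, the series (3.4) is the component $X_0$ of the solution of $X_j'=z\mu^{\delta_j}X_{j+1}$ with $X(0)=(1,0,\dots,0)$. It remains to write this system in real form.

All these representations are explicit. Their size depends only on the shape of the expression represented, and not on the rational constants in it.

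### 3.3. THE CONSTRUCTION

Let $\Phi\in\mathcal A$ and put $\psi=\lambda\tau^p\Phi$. For $p\ge2$ large enough, both $\psi'(\tau,\mu^2)$ and $\psi''(\tau,\mu^2)$ lie in $\mathcal R$. Write $\psi''(\tau,\mu^2)=g_0^*e^{\tau(M_0+\mu M_1)}u_0$, and set
$$M=\begin{pmatrix}M_0&0\\M_1&M_0\end{pmatrix},\quad K=\begin{pmatrix}0&-M_1\\0&0\end{pmatrix},\quad g=\begin{pmatrix}g_0\\0\end{pmatrix},\quad u=\begin{pmatrix}u_0\\0\end{pmatrix}.$$
If $(X_1,X_2)=e^{\tau(M-\mu^2K)}u$, then $X_1\pm\mu X_2=e^{\tau(M_0\pm\mu M_1)}u_0$. Since $\psi''(\tau,\mu^2)$ is even in $\mu$, it equals $g_0^*X_1$. By analyticity, we have for all $\lambda$
$$\psi''(\tau,\lambda)=g^*e^{\tau(M-\lambda K)}u,\qquad K^2=0. \tag{3.5}$$

Let $r$ be the size of $M$. On the state space $\mathbb R\times\mathbb R^r\times\mathbb R^r$, define $e_0=(1,0,0)$, $\hat g=(0,g,g)$ and
$$A=\begin{pmatrix}0&0&0\\0&0&0\\u&M+I&M\end{pmatrix},\qquad J=\begin{pmatrix}0&0&0\\0&I&0\\0&0&0\end{pmatrix},\qquad\hat K=\begin{pmatrix}0&0&0\\0&0&K\\0&0&0\end{pmatrix}.$$
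The costs of the game are given by
$$Q=Q_T=0,\quad\bar Q=J,\quad\bar Q_T=J+e_0e_0^*,\quad S=\hat K(A-I),\quad S_T=-\hat K-e_0\hat g^*.$$

Take $\Pi_0=J+\lambda\hat K$. The relations $JA=0$, $J\hat K=\hat K$ and $\hat KJ=\hat K^2=0$ give
$$\Pi_0A=\lambda\hat KA,\qquad A^*\Pi_0=0,\qquad\Pi_0^2=\Pi_0,\qquad W=J-\lambda\hat K(A-I).$$
So the first equation in (3.1) holds. Moreover,
$$G=\Pi_0+e_0(e_0+\lambda\hat g)^*,\qquad(A^*-\Pi_0)e_0=0 .$$

To apply (3.2), we compute $e^{s(A-\Pi_0)}e_0$. It has the form $(1,z_1,z_2)$, where
$$z_1'=-z_1-\lambda Kz_2,\qquad z_2'=u+(M+I)z_1+Mz_2,\qquad z_1(0)=z_2(0)=0 .$$
The vector $z_1$ stays in the range of $K$, so $Kz_1=0$. Therefore $z=z_1+z_2$ solves $z'=u+(M-\lambda K)z$. By (3.5) and $\psi'(0)=0$, we get $g^*z=\psi'$. The integrand in (3.2) is thus $1+\lambda\psi'$. We have proved the following.

**Proposition 3.** *From a representation of $\Phi\in\mathcal A$, one can compute a game, an integer $p\ge2$ and a rational number $c$ such that*
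$$\Delta(\tau,\lambda)=e^{c\tau}\big(1+\tau+\lambda^2\tau^p\,\Phi(\tau,\lambda)\big)\qquad\text{for all real }\tau,\lambda. \tag{3.6}$$

**Remark 4.** The four weights can be made positive definite, at the price of a damping factor. Represent $\psi''-2\kappa\psi'$ in (3.5) in place of $\psi''$, using a direct sum so that only $g$ depends on the integer $\kappa$. Define $A,J,\hat K,\hat g$ as before, and put
$$\Pi_0=\kappa I+J+\lambda\hat K,\qquad W=\Pi_0^2-\Pi_0A-A^*\Pi_0,\qquad G=\Pi_0+e_0(e_0+\lambda\hat g)^*.$$
Both $W$ and $G$ are affine in $\lambda$, because $\hat K^2=0$. For large $\kappa$ they are symmetric positive definite at $\lambda=0$. Take $Q=\bar Q=\frac12W|_{\lambda=0}$ and $Q_T=\bar Q_T=\frac12G|_{\lambda=0}$. The terms linear in $\lambda$ then determine $S$ and $S_T$. Each exponential inside the integral (3.2) acquires a factor $e^{-\kappa s}$, so the bracket in (3.6) becomes
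$$1+\int_0^\tau e^{-2\kappa s}ds+\lambda^2\tau^pe^{-2\kappa\tau}\Phi. \tag{3.7}$$

## 4. READING INTEGERS FROM ANGLES

Fix $F\in\mathbb Z[x_0,\dots,x_k]$ of degree at most $d$, where $d\ge1$. Put
$$L=k+2,\qquad h=2Ld+1 .$$
From now on, the constants in $O(\cdot)$ and the thresholds for "small" and "large" depend only on $F$, unless stated otherwise. They come from Taylor remainders and finite sums, and can be computed from $F$.

For $\varepsilon>0$ and $\theta\in[5,7]$, put
$$B=\varepsilon^{-2},\qquad\theta_j=\theta B^{L-j}\quad(0\le j\le L).$$
A *reading* of $(\theta,\varepsilon)$ is a family of real numbers $(\vartheta_j,c_j,s_j)_{0\le j\le L}$ such that
$$|\vartheta_j-\theta_j|\le\varepsilon^h,\qquad|c_j-\cos\theta_j|\le\varepsilon^h,\qquad|s_j-\sin\theta_j|\le\varepsilon^h .$$

We shall recover the digits of $\theta/2\pi$ in base $B$ from a reading by polynomial operations. Let $\mathrm{As}$ be the Taylor polynomial of $\arcsin$ at $0$ of degree $2h-1$. Define
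$$\begin{aligned}
&\nu_j=\vartheta_j-\mathrm{As}(s_j),\qquad \xi_*=\nu_L^2,\qquad\xi_i=\nu_L\nu_i-\nu_{L-1}\nu_{i+1}\quad(0\le i\le k),\\
&\hat F=\xi_*^d\,F(\xi_0/\xi_*,\dots,\xi_k/\xi_*).
\end{aligned} \tag{4.1}$$
These are polynomials in the reading, with rational coefficients.

**Proposition 5.** *The following holds for all small $\varepsilon$.*

(a) *Suppose a reading of $(\theta,\varepsilon)$ satisfies $|1-c_j|\le2\varepsilon$ for all $j$. Let $n_j$ be the integer nearest to $\theta_j/2\pi$, and put $x_i=n_i-n_{L-1}n_{i+1}$. Then*
$$\xi_*=4\pi^2+O(\varepsilon^h),\qquad\xi_i=4\pi^2x_i+O(\varepsilon),\qquad\hat F=(4\pi^2)^dF(x)+O(\varepsilon). \tag{4.2}$$
*In particular, $|\hat F|<1$ implies $F(x)=0$.*

(b) *Suppose $B$ is an integer, and let $x\in\mathbb Z^{k+1}$ satisfy $|x_i|\le1/\varepsilon$. Put*
$$\theta=2\pi\Big(1+\sum_{i=0}^kx_iB^{i-L}\Big). \tag{4.3}$$
*Then $\theta=2\pi+O(\varepsilon)$, every reading satisfies $1-c_j=O(\varepsilon^2)$, and the integer vector defined in (a) is $x$.*

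*Proof.* (a) We have $1-\cos\theta_j\le3\varepsilon$. Hence $\theta_j=2\pi n_j+\rho_j$ with $\rho_j=O(\varepsilon^{1/2})$. It follows that $\mathrm{As}(s_j)=\rho_j+O(\varepsilon^h)$, and so
$$\nu_j=2\pi n_j+O(\varepsilon^h).$$
Since $\theta\in[5,7]$, we have $n_L=1$ and $n_j=O(B^{L-j})$. This gives the estimate for $\xi_*$, as well as
$$x_i=O(\varepsilon^{-2L}),\qquad\xi_i=4\pi^2x_i+O(\varepsilon^{h-2L}).$$
Now $\hat F$ is a form of degree $d$ in $(\xi_*,\xi_0,\dots,\xi_k)$. On a ball of radius $O(\varepsilon^{-2L})$, its gradient is $O(\varepsilon^{-2L(d-1)})$. The error in $\hat F$ is therefore $O(\varepsilon^{h-2Ld})=O(\varepsilon)$. The last assertion holds because $F(x)$ is an integer.

(b) In the expansion $\theta_j/2\pi=B^{L-j}+\sum_ix_iB^{i-j}$, the terms with $i<j$ have total absolute value at most $\varepsilon^{-1}/(B-1)\le2\varepsilon$. This proves the first two claims, and shows that
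$$n_j=B^{L-j}+\sum_{i\ge j}x_iB^{i-j}.$$
As $k=L-2$, we obtain $n_{L-1}=B$ and $n_i-Bn_{i+1}=x_i$. ∎

Part (a) does not assume that $B$ is an integer. This is what allows the mass to range over all real numbers.

## 5. THE MASTER EQUATION ON A FIXED HORIZON

### 5.1. READINGS AT LARGE MASS

Take $q=4L$, $B=|\lambda|^{2/q}$ and $\varepsilon=B^{-1/2}$. For $1\le l\le L$, the series (3.4) can be written
$$E_l(z)=\frac1q\sum_{\zeta^q=1}\exp(\zeta z\tau B^l).$$
We use it for $z=q$ and $z=q+i$.

If $\zeta=e^{i\varphi}\ne1$ is a $q$-th root of unity, then $q(1-\cos\varphi)>|\sin\varphi|$, because $q\tan(\pi/q)>1$. So there is $\delta>0$ such that $\operatorname{Re}(\zeta z)\le q-\delta$ for both values of $z$ and all $\zeta\neq1$. For $\tau\in[5,7]$ and $B\ge1$, this gives
$$E_l(z)=\tfrac1q\,e^{z\tau B^l}\big(1+O(e^{-\delta B})\big),\qquad\partial_\tau E_1(q)=Be^{q\tau B}\big(1+O(e^{-\delta B})\big). \tag{5.1}$$

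Define
$$\tilde B=\frac{\partial_\tau E_1(q)}{qE_1(q)},\qquad\vartheta_j=\tau\tilde B^{L-j},\qquad c_j+is_j=\frac{E_{L-j}(q+i)}{E_{L-j}(q)}\ \ (j<L),\qquad c_L+is_L=e^{i\tau}.$$
The power series (3.4) shows that $E_l(q)\ge1$ and $\tilde B\ge0$ for all $\tau\ge0$ and all real $\lambda$.

The errors in (5.1) are exponentially small in $B$. We can therefore fix an integer $\Lambda$ such that, whenever $|\lambda|\ge\Lambda$ and $\tau\in[5,7]$:

* the numbers $(\vartheta_j,c_j,s_j)$ form a reading of $(\tau,\varepsilon)$;
* $\tilde B\ge B/4$;
* $\varepsilon$ is small enough for Proposition 5.

With $\hat F$ as in (4.1), put
$$\Phi_0=\frac{\Lambda^2}{\lambda^2}+(\tau-6)^2+\tilde B\sum_{j=0}^L(1-c_j)^2+\hat F^2-1,\qquad\Phi=\lambda^2\Big(\prod_{l=1}^LE_l(q)\Big)^{p_0}\Phi_0 . \tag{5.2}$$
The exponent $p_0$, which depends only on $k$ and $d$, is chosen to clear the denominators. By Section 3.2, $\Phi\in\mathcal A$.

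### 5.2. UNDECIDABILITY

We use the negative solution of Hilbert's tenth problem in the following form [12]: *there are fixed $k$ and $d$ such that no algorithm decides whether a polynomial $F\in\mathbb Z[x_0,\dots,x_k]$ of degree at most $d$ has an integer zero.*

**Theorem 6.** *Fix $T>0$. From $F$ one can compute a game, whose dimension depends only on $k$ and $d$, with the following properties.*

(i) *If $F$ has no integer zero, then (2.2) solves the Master equation for every real mass and every horizon, and this solution is decoupling.*

(ii) *If $F$ has an integer zero, then there are Gaussian densities $m$ of arbitrarily large mass, and times $t\in[0,T)$, such that no equilibrium from $(m,t)$ exists.*

*Consequently, there is a dimension $n_0$ in which no algorithm decides whether the Master equation of a game has a decoupling solution on $[0,T]$. All these statements remain true for games with four positive definite weights.*

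*Proof.* We first study the sign of the function $\Phi$ in (5.2).

Suppose $\Phi(\tau,\lambda)<0$ for some $\tau\ge0$ and $\lambda\in\mathbb R$. Since $\Phi(\tau,0)=\Lambda^2$, we have $\lambda\ne0$ and $\Phi_0<0$. The first four terms of $\Phi_0$ are nonnegative, so each is less than $1$. The first two give $|\lambda|>\Lambda$ and $5<\tau<7$, so we have a reading. The third gives $|1-c_j|\le\tilde B^{-1/2}\le2\varepsilon$, and the fourth gives $|\hat F|<1$. By Proposition 5(a), $F$ has an integer zero.

Conversely, let $x$ be an integer zero of $F$. Let $B$ tend to infinity through the integers, put $\lambda=B^{2L}$, and let $\theta$ be given by (4.3). Proposition 5 gives
$$\Phi_0(\theta,\lambda)\to(2\pi-6)^2-1<0 .$$
Hence $\Phi(\theta,\lambda)\to-\infty$, while $\theta\to2\pi$.

Now fix a rational number $\varrho\ge7/T$, and apply Proposition 3 to $\Phi(\varrho\tau,\lambda)$.

If $F$ has no integer zero, then $\Delta>0$ on $[0,\infty)\times\mathbb R$, and (i) follows from Proposition 1.

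If $F$ has an integer zero, then $\Delta(\theta/\varrho,B^{2L})<0$ for all sufficiently large integers $B$, and $\theta/\varrho<T$. Since $\Delta(0,\lambda)=1$, there is a zero $\tau_0\in(0,T)$. Take $t=T-\tau_0$ and a Gaussian density of mass $B^{2L}$ whose mean lies outside the range of $Y(\tau_0,B^{2L})$. Proposition 1(ii) gives (ii).

The shape of (5.2) depends only on $k$ and $d$, since $\Lambda$ and the coefficients of $F$ enter as rational constants. So the dimension depends only on $k$ and $d$, and undecidability follows. For positive definite weights, the same argument applies with (3.7) in place of the bracket in (3.6). ∎

In case (ii) the equilibria themselves are missing. Looking for decoupling solutions that are not quadratic therefore cannot help.

### 5.3. PROBABILITY DENSITIES

The *continuous Skolem problem* with rational data asks whether a function $\phi(\tau)=g^*e^{\tau M}u$ has a zero in $[0,\infty)$. To our knowledge its decidability is open; see [2, 6].

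**Proposition 7.** *Let the dimension be part of the input. Deciding whether a game is solvable at mass one on every horizon is equivalent, under computable reductions, to the continuous Skolem problem with rational data. For fixed $T>0$, deciding solvability at mass one on $[0,T]$ is coNP-hard.*

*Proof.* The function $\Delta(\tau,1)$ is a rational polynomial in the entries of a matrix exponential. By the closure properties in Section 3.2, it has the form $g^*e^{\tau M}u$. This gives one reduction.

For the other, we may assume $\phi(0)\ne0$ and normalize $\phi(0)=1$. Put $\Pi_0=-M/2$, and take
$$A=Q=Q_T=0,\qquad\bar Q=\bar Q_T=I,\qquad S=I-\Pi_0^2,\qquad S_T=I-\Pi_0-ug^*M .$$
Then (3.1) holds at $\lambda=1$, with $g^*M$ in place of $g^*$. Formula (3.2) gives
$$\Delta(\tau,1)=e^{-\tau\operatorname{tr}M/2}\,\phi(\tau).$$
This reduction takes polynomial time.

For hardness we reduce from MAX-CUT. Consider a graph with vertices $1,\dots,r$ and a nonempty edge set $\mathcal E$, and an integer $c\ge1$. Put $B=8|\mathcal E|$ and
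$$\phi(\tau)=c-\frac12-\frac12\sum_{\{i,j\}\in\mathcal E}\big(1-\cos(B^{i-1}\tau)\cos(B^{j-1}\tau)\big).$$
This is a constant plus $2|\mathcal E|$ cosine terms, so it has a representation of polynomial bit size. Also $\phi(0)>0$.

The function $\phi$ is multi-affine in the numbers $\cos(B^{j-1}\tau)\in[-1,1]$. If every cut has fewer than $c$ edges, it follows that $\phi\ge\frac12$.

Suppose instead that $\chi\in\{0,1\}^r$ defines a cut with at least $c$ edges. Take $\tau=\pi\sum_j\chi_jB^{1-j}<7$. Since $B$ is even, $\cos(B^{j-1}\tau)$ is within $\pi/(B-1)$ of $(-1)^{\chi_j}$. Thus $\phi(\tau)\le-\frac12+\frac\pi7<0$.

So $\phi$ vanishes in $[0,7]$ if such a cut exists, and vanishes nowhere otherwise. A rational dilation of time adapts this to $[0,T]$. ∎

### 5.4. REMARKS ON EARLIER WORK

Bensoussan, Sung, Yam and Yung [4] reduce linear quadratic mean field games to a forward-backward differential system. They give sufficient conditions on the coefficients, and numerical examples without equilibrium. Proposition 1 is a routine extension of their Theorem 3.4 and of Radon's lemma [7]. Huang and Zhou [10] characterize the asymptotic solvability of feedback Nash games by a nonsymmetric Riccati equation. Monotonicity gives global solutions of the Master equation [5, 8], and estimates uniform in time for linear quadratic Nash systems [14]. Theorem 6 shows that, when the mass is free, no decidable condition on the coefficients is both necessary and sufficient.

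The complexity results for mean field games that we know of, such as [18], concern the computation of equilibria in discrete models. For linear differential equations with constant coefficients, Bell, Delvenne, Jungers and Blondel [2] prove that nonnegativity is NP-hard. Chonev, Ouaknine and Worrell [6] decide the existence of a zero in a bounded interval under Schanuel's conjecture, and relate the unbounded problem to open questions in Diophantine approximation. Under that conjecture, solvability at one rational mass and one rational horizon is therefore decidable. The use of large integer frequencies in Proposition 7 is in the spirit of Plaisted [13].

The idea of testing a Diophantine equation by a sum of squares involving sines is due to Richardson [16]; see also Laczkovich [11]. Their one-variable encodings use nested sines, which (2.5) does not produce. We read digits from fractional parts instead, a device related to the undecidability results for generalized polynomials discussed in [1]. Undecidability is also known for blow-up [9] and for stability [17] of polynomial differential equations. Those constructions are free to choose the nonlinearity, whereas (2.3) has the single nonlinear term $\Sigma^2$ once $P$ is known, and can be linearized.

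## 6. OPEN-LOOP NASH EQUILIBRIA WITH $N$ PLAYERS

### 6.1. READINGS AT SMALL MASS

By Proposition 1(iii), the relevant masses are now $\lambda=-\frac1{N-1}$. They are bounded, so we shall read the integers from a long horizon.

Let $\Lambda\ge2$ be a new integer, to be fixed later. Put
$$\eta=\lambda/\Lambda,\qquad\varepsilon=|\eta|,\qquad H=h+2L+1,\qquad\omega_l=\sqrt{1+l\eta}\quad(0\le l<H).$$
The Taylor polynomial of $\omega_l$ of degree $H-1$ is
$$\tilde\omega_l=\sum_{r<H}\binom{1/2}{r}l^r\eta^r .$$
The binomial coefficients are nonzero and $(l^r)$ is a Vandermonde matrix. Hence there are rational numbers $\alpha_{jl}$ such that
$$\sum_l\alpha_{jl}\tilde\omega_l=\eta^{2j}\qquad(0\le j\le L).$$

Define
$$\vartheta_j=\tau\eta^{2j},\qquad c_j+is_j=\prod_{l=0}^{H-1}\Big(\cos(\alpha_{jl}\omega_l\tau)+i\,\tilde\omega_l\,\frac{\sin(\alpha_{jl}\omega_l\tau)}{\omega_l}\Big).$$
By (3.3), the real functions $\vartheta_j,c_j,s_j$ belong to $\mathcal A$.

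For small $\varepsilon$, each factor equals $e^{i\alpha_{jl}\omega_l\tau}+O(\varepsilon^H)$. Therefore
$$c_j+is_j=e^{i\tau\eta^{2j}}+O\big((1+\tau)\varepsilon^H\big).$$
If $\vartheta_L\in[5,7]$, then $\tau\le7\varepsilon^{-2L}$ and the error is $O(\varepsilon^{h+1})$. For small $\varepsilon$ we thus have a reading of $(\vartheta_L,\varepsilon)$. None of these constants depends on $\Lambda$.

To tie the integer $x_0$ to the number of players, put
$$R=\lambda(\xi_0-\xi_*)+\xi_* .$$
Whenever (4.2) holds, the inequality $|\lambda|\ge\varepsilon$ gives
$$R/\lambda=4\pi^2\big(x_0-1+1/\lambda\big)+O(\varepsilon). \tag{6.1}$$
The test function for this section is
$$\Phi=\sum_{j=0}^L(1-c_j)^2+\frac{R^2}{\Lambda^2}+\eta^2\Big[\big(\lambda+\tfrac12\big)^2+(\vartheta_L-6)^2+\hat F^2-1\Big]\in\mathcal A. \tag{6.2}$$

### 6.2. THE SET OF GOOD $N$

**Theorem 8.** *From $F\in\mathbb Z[x_0,\dots,x_k]$ of degree at most $d$, one can compute a game with the following properties. Its dimension depends only on $k$ and $d$, the weights $Q,Q_T$ are zero, and $\bar Q,\bar Q_T$ are orthogonal projections.*

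(i) *The game is solvable at mass one on every horizon.*

(ii) *If $F(N,\cdot)$ has no zero in $\mathbb Z^k$, then $N$ is good.*

(iii) *If $F(N,\cdot)$ has an integer zero with all $|x_i|\le N$, then $N$ is not good. More precisely, there is a horizon $T_N\le C_FN^{2k+4}$ for which the $N$-player game has no open-loop equilibrium from almost every initial state.*

*Proof.* Apply Proposition 3 to (6.2), with $\Lambda$ large. In what follows we always have $\varepsilon<2/\Lambda$, so one choice of $\Lambda$, computable from $F$, meets every smallness requirement.

Suppose $\Phi(\tau,\lambda)<0$ with $\tau\ge0$. Then $\eta\ne0$, and each nonnegative term of (6.2) is less than $\eta^2$. This means
$$-\tfrac32<\lambda<\tfrac12,\qquad5<\vartheta_L<7,\qquad|1-c_j|<\varepsilon,\qquad|\hat F|<1,\qquad|R/\lambda|<1 .$$
In particular $\lambda\ne1$. So $\Delta(\cdot,1)>0$ on $[0,\infty)$, which proves (i).

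Proposition 5(a) also gives an integer zero $x$ of $F$, and (6.1) gives $|x_0-1+1/\lambda|<\frac12$. For $\lambda=-\frac1{N-1}$, this forces $x_0=N$. Under the hypothesis of (ii), we conclude that $\Phi(\cdot,-\frac1{N-1})\ge0$. Then (3.6) and Proposition 1(iii) show that $N$ is good.

For (iii), take $\lambda=-\frac1{N-1}$ and a zero $x=(N,x_1,\dots,x_k)$ with $|x_i|\le N$. Then $1/\varepsilon=\Lambda(N-1)\ge N$, and $B=\varepsilon^{-2}$ is an integer. Let $\theta$ be given by (4.3), and put $\tau=\theta B^L$, so that $\vartheta_L=\theta$. Proposition 5 and (6.1) give
$$1-c_j=O(\varepsilon^2),\qquad\hat F=O(\varepsilon),\qquad R/\lambda=O(\varepsilon).$$
Since $(\lambda+\frac12)^2\le\frac14$, we obtain
$$\Phi(\tau,\lambda)\le\varepsilon^2\Big(\tfrac14+(2\pi-6)^2-1+O(\varepsilon)\Big)\le-\frac{\varepsilon^2}2 .$$
We also have $\lambda^2\ge\varepsilon^2$, $\tau\ge5\varepsilon^{-4}$ and $p\ge2$. Hence
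$$1+\tau+\lambda^2\tau^p\Phi\le1+\tau-\tfrac52\tau<0 .$$
So $\Delta(\cdot,\lambda)$ has a zero $T_N<\tau\le7(\Lambda N)^{2L}$. By the proof of Proposition 1, an equilibrium on this horizon requires the initial value of $x^1-x^2$ to lie in a proper subspace. ∎

The horizon in (iii) has to grow with $N$. Indeed, $\Delta(\cdot,0)$ has no zero on $[0,\infty)$, so by continuity these games have equilibria on any fixed horizon for all large $N$. The theorem makes no claim about the feedback equilibria considered in [3, Section 6].

### 6.3. APPLICATIONS

**Corollary 9.**

(a) *There is a game, solvable at mass one on every horizon, for which $N\ge2$ is good if and only if $N$ is prime.*

(b) *In some fixed dimension, and among games solvable at mass one on every horizon, no algorithm distinguishes those for which every $N$ is good from those for which only finitely many are.*

(c) *Fix $0<\delta\le1$. In some fixed dimension, no algorithm decides whether a game is solvable on every horizon at all masses in $[1-\delta,1]$.*

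*Proof.* For (a), apply Theorem 8 to
$$F=x_0-(2+x_1^2+\dots+x_4^2)(2+x_5^2+\dots+x_8^2).$$
By Lagrange's four square theorem, $F(N,\cdot)$ has an integer zero exactly when $N$ is composite. Every such zero satisfies $|x_i|\le N$.

For (b), apply Theorem 8 to polynomials that do not involve $x_0$. If $F$ has no integer zero, every $N$ is good. If $F$ has a zero $x$, then no $N\ge\max(2,\max_i|x_i|)$ is good. The claim follows from the form of Hilbert's tenth problem stated in Section 5.2.

For (c), take the same polynomials, and apply Proposition 3 to $\Phi(\tau,\lambda-1)$, with $\Phi$ as in (6.2). If $F$ has no integer zero, this function is nonnegative for $\tau\ge0$, so the game is solvable at every mass on every horizon. Otherwise, for all large $N$, the estimate in the proof of Theorem 8(iii) applies at the mass $\lambda=1-\frac1{N-1}$, where again $\lambda^2\ge\varepsilon^2$. Solvability then fails at masses that increase to $1$. ∎
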